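# A Short Proof of the Finite-Difference Decomposition via Rolle's Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-difference score matching rests on a theorem of Pang et al. (2020): a symmetric combination of $T+1$ function values recovers a $T$-th order directional derivative with error $o(\epsilon)$, provided that the function is $(T+1)$-times differentiable at the base point. The original proof expands every function value and cancels the unwanted terms, separately for even and odd $T$. We prove the theorem without Taylor's theorem and with one argument for both parities. By Rolle's theorem, the estimator is *exactly* the average of the target derivative at two mirror-image points, and the error rate then follows from the definition of differentiability. The hypotheses are unchanged, and the error is uniform over directions and over arbitrarily clustered nodes. The same identity reduces the proof of the accompanying gradient-alignment lemma to a few lines.

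## 1 Introduction

Score matching [4] and sliced score matching (SSM) [8] fit unnormalized models through derivatives of the log-density, which are costly to differentiate again during training. Pang et al. [6] replace these derivatives by finite differences (FD). Their main theorem [6, Theorem 1] justifies the replacement at every order $T$: with $T+1$ symmetrically placed evaluations and step size $\epsilon$, the error is $o(\epsilon)$. Their proof, like the other treatments of this extra order of accuracy that we know [2, 7], works by finding which terms of a Taylor expansion vanish.

We observe that no expansion is needed. The linear system defining the FD weights says that the estimator reads off the top coefficient of an interpolating polynomial. In Sec. 3 we combine this with Rolle's theorem to obtain

$$
\text{FD estimator}=\tfrac12\left[f(x+w)+f(x-w)\right],\qquad \|w\|_2=\mathcal O(\epsilon),
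$$

where $f$ is the derivative being estimated. Since $f$ is differentiable at $x$, the right-hand side is $f(x)+o(\epsilon)$, which is the theorem. In Sec. 4 we apply the identity to the gradients of the FD-SSM objective. The use of Rolle's theorem on an interpolation error is classical, and Sec. 5 gives the credits. Complete proofs are in Appendix A, and none uses a result of [6].

## 2 Background

### 2.1 Directional derivatives

Let $\mathcal L$ be a real function defined near $x\in\mathbb R^d$. For $v\neq0$, put $\epsilon=\|v\|_2$ and $u=v/\epsilon$. We write

$$
\partial_u^T\mathcal L(x)=D^T\mathcal L(x)[u,\dots,u]
$$

for the derivative denoted by $\partial^T\mathcal L/\partial v^T$ in [6]. As usual, $\mathcal L$ is *$(T+1)$-times differentiable at $x$* if $D^T\mathcal L$ exists near $x$ and is differentiable at $x$. We do not assume that $D^T\mathcal L$ is continuous anywhere else. Multilinear forms carry the operator norm.

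### 2.2 The symmetric FD estimator

Write the order $T\ge1$ as $T=2K-2+r$ with $r\in\{1,2\}$. Take distinct positive nodes $\alpha_1,\dots,\alpha_K$, all at most some number $a$. The weights $\boldsymbol\beta\in\mathbb R^K$ are defined by

$$
V^\top\boldsymbol\beta=\boldsymbol e_K,\qquad V_{kj}=\alpha_k^{2j-2}\quad(1\le k,j\le K), \tag{1}
$$

where $\boldsymbol e_K$ is the last standard basis vector. The matrix $V$ is invertible, because a nonzero polynomial of degree less than $K$ cannot vanish at the $K$ points $\alpha_k^2$. Set

$$
g(t)=\mathcal L(x+tv)-\mathcal L(x),\qquad h(t)=\tfrac12\left[g(t)+(-1)^Tg(-t)\right], \tag{2}
$$

and define

$$
Q_T\mathcal L=\frac{T!}{\epsilon^T}\sum_{k=1}^K\beta_k\,\alpha_k^{-r}\,h(\alpha_k). \tag{3}
$$

Written out, Eq. (3) is precisely the estimator of [6, Theorem 1]:

$$
Q_T\mathcal L=
\begin{cases}
\dfrac{T!}{2\epsilon^T}\displaystyle\sum_{k=1}^K\beta_k\alpha_k^{-2}\left[\mathcal L(x+\alpha_kv)+\mathcal L(x-\alpha_kv)-2\mathcal L(x)\right], & T=2K,\\[3ex]
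\dfrac{T!}{2\epsilon^T}\displaystyle\sum_{k=1}^K\beta_k\alpha_k^{-1}\left[\mathcal L(x+\alpha_kv)-\mathcal L(x-\alpha_kv)\right], & T=2K-1.
\end{cases}
$$

## 3 Deriving the FD decomposition via Rolle's theorem

In this section we first evaluate the estimator exactly, then deduce its error rate, and finally compare the argument with the expansion-based one.

### 3.1 Rewriting the estimator as a two-point average

**Lemma 1.** *(Two-point identity) If $\mathcal L$ is $T$-times differentiable on an open set containing the segment $[x-av,\,x+av]$, then there is $\xi\in(-a,a)$ such that*

$$
Q_T\mathcal L=\tfrac12\left[\partial_u^T\mathcal L(x+\xi v)+\partial_u^T\mathcal L(x-\xi v)\right]. \tag{4}
$$

The sum in Eq. (3) is the coefficient of $t^T$ in a polynomial that has the parity of $h$ and agrees with $h$ at the nodes. By parity the two functions also agree at the reflected nodes, so their $T$-th derivatives agree at some point $\xi$. This equality is Eq. (4) (proof in Appendix A.1).

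### 3.2 Error of the FD decomposition

The two points in Eq. (4) have midpoint $x$, so the linear part of $\partial_u^T\mathcal L$ does not contribute to the average. This gives the main theorem (proof in Appendix A.2).

**Theorem 1.** *(FD decomposition; Pang et al. [6]) If $\mathcal L$ is $(T+1)$-times differentiable at $x$, then for any distinct positive nodes, with weights given by Eq. (1),*

$$
\partial_u^T\mathcal L(x)=Q_T\mathcal L+o(\epsilon)\qquad\text{as }\epsilon\to0. \tag{5}
$$

*Moreover, for fixed $a$, the error is uniform over all unit directions $u$ and all choices of distinct nodes in $(0,a]$.*

**Remark.** Eq. (5) is the full statement of [6, Theorem 1]. The uniformity is not stated there, and it requires no additional step in our proof.

### 3.3 Comparison with the expansion-based proof

The proof in [6, Appendix A.2] is already elementary, so we specify what is saved.

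**Fewer tools.** That proof starts from the multivariate Taylor theorem of order $T+1$ with Peano's remainder, which is itself proved by repeated use of a mean value theorem. Ours uses Rolle's theorem and the definition of a first derivative.

**No term-by-term cancellation.** That proof forms a double sum over nodes and derivative orders and discards half of the orders by parity. It then removes the remaining lower orders with the Vandermonde equations. This is done once for each parity, with an auxiliary coefficient for the constant term when $T$ is even. In our proof the derivatives of order less than $T$ are never computed, and the only algebra involving the weights is $\boldsymbol\beta^\top V\boldsymbol c=c_K$.

**No weighted sum of remainders.** Bounding the Taylor remainders one at a time introduces the factor $\sum_k|\beta_k|\alpha_k^{T+1-r}$, which can be arbitrarily large. For example, $K=2$ and $(\alpha_1,\alpha_2)=(1-\delta,1)$ give $|\beta_1|=|\beta_2|=1/(2\delta-\delta^2)$. The right-hand side of Eq. (4) contains no FD weights, which is why the shorter proof also gives uniformity in the nodes.

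## 4 Application to sliced score matching

Let $\ell(x,\theta)=\log p_\theta(x)$ with $\theta\in\mathbb R^m$, and take $K=1$ and $\alpha_1=a=1$, so that $\beta_1=1$. With $Q_T$ and $\partial_u$ acting on $x$, the pointwise losses of SSM and its FD version, normalized as in [6], are

$$
\mathcal J_{\text{SSM}}(x,v;\theta)=\partial_u^2\ell+\tfrac12(\partial_u\ell)^2,\qquad
\mathcal J_{\text{FD-SSM}}(x,v;\theta)=Q_2\ell+\tfrac12(Q_1\ell)^2. \tag{6}
$$

The analysis of stochastic optimization in [6] rests on the alignment of the parameter gradients of these losses [6, Lemma 2], proved there through multi-index integral remainders. Lemma 1 gives the alignment directly (proof in Appendix A.3).

**Lemma 2.** *(Gradient alignment) Let $B\subset\mathbb R^d\times\mathbb R^m$ be bounded, let $\epsilon_0>0$, and let $C$ be the closure of the $\epsilon_0$-neighbourhood of $B$. Suppose that $\ell$ is four times continuously differentiable on $C$, and let $M$ bound the norms of its derivatives of orders one to four on $C$. Then for all $(x,\theta)\in B$ and $0<\epsilon<\epsilon_0$,*

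$$
\left\|\nabla_\theta\mathcal J_{\text{FD-SSM}}(x,v;\theta)-\nabla_\theta\mathcal J_{\text{SSM}}(x,v;\theta)\right\|_2\le(M+2M^2)\,\epsilon. \tag{7}
$$

*If also $\nabla_\theta\mathcal J_{\text{SSM}}(x,v;\theta)\neq0$ for all $(x,\theta)\in C$ and $v\ne0$, then the angle between the two gradients tends to zero as $\epsilon\to0$, uniformly over $B$ and over directions.*

The dimensions $d$ and $m$ enter Eq. (7) only through $M$. We do not revisit the step in [6] that passes from this lemma to the convergence of stochastic gradient descent.

## 5 Related work

The closest work is Pang et al. [6], to whom Eq. (5) and the angle statement of Lemma 2 are due. They point to Isaacson and Keller [5, Chapter 6.5] for univariate antecedents. Sadiq and Viswanath [7] characterize the grids on which an FD formula gains accuracy, in terms of elementary symmetric functions of the nodes. Bencomo et al. [2] treat centered stencils through Taylor expansions and reduced Vandermonde systems, with a separate theorem for each parity. Both papers assume sufficiently smooth functions, and both also cover stencils with more than $T+1$ points, which we do not consider.

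Our technique comes from the theory of divided differences, surveyed by de Boor [3]. Reading a divided difference as the top coefficient of an interpolant is standard [3, Definition 37]. Applying Rolle's theorem repeatedly to the interpolation error is the classical proof of the mean value formula for divided differences, which [3, Sec. 8] attributes to Schwarz. Passing to even and odd parts is also a familiar device, for instance in the study of generalized Riemann derivatives [1]. Lemma 1 is Schwarz's formula for the function $h$, reproved directly from Eq. (1).

The contribution here is the combination of these ideas into a proof of Theorem 1. Applied to $g$, Schwarz's formula gives $Q_T\mathcal L=\partial_u^T\mathcal L(x+\xi v)$, which by itself yields only $\mathcal O(\epsilon)$. Applied to $h$, it produces the mirror point as well, and hence $o(\epsilon)$. The Genocchi–Hermite formula [3, Sec. 9] would also produce a symmetric average. That route requires identifying Eq. (3) with a divided difference and justifying a $T$-fold integral formula for a derivative that may be discontinuous.

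## 6 Conclusion

The symmetric FD estimator of order $T$ equals the mean of the $T$-th directional derivative at two points placed symmetrically about $x$. This identity proves the decomposition theorem of Pang et al. under its original hypotheses, makes the error uniform in the nodes, and shortens the comparison of the SSM and FD-SSM gradients. The identity itself is specific to real-valued functions. For a vector-valued score network, Theorem 1 is applied to each coordinate.

## Appendix A  Proofs

Sections A.1 and A.2 together form the proof of the main theorem.

### A.1 Proof of Lemma 1

Let $\boldsymbol c\in\mathbb R^K$ solve $(V\boldsymbol c)_k=\alpha_k^{-r}h(\alpha_k)$ for $k=1,\dots,K$. This says that the polynomial

$$
P(t)=c_1t^{r}+c_2t^{r+2}+\dots+c_Kt^{T}
$$

agrees with $h$ at every $\alpha_k$. Both $P$ and $h$ vanish at $0$, and both are multiplied by $(-1)^T$ under $t\mapsto-t$. Hence $h-P$ vanishes at the $2K+1\ge T+1$ points $0,\pm\alpha_1,\dots,\pm\alpha_K$. Rolle's theorem, applied $T$ times, gives $\xi\in(-a,a)$ with $h^{(T)}(\xi)=P^{(T)}(\xi)=T!\,c_K$. By Eqs. (1)–(3),

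$$
\epsilon^T\,Q_T\mathcal L=T!\,\boldsymbol\beta^\top V\boldsymbol c=T!\,c_K=h^{(T)}(\xi)=\tfrac12\left[g^{(T)}(\xi)+g^{(T)}(-\xi)\right].
$$

Since $g^{(T)}(t)=\epsilon^T\,\partial_u^T\mathcal L(x+tv)$, this is Eq. (4). $\square$

### A.2 Proof of Theorem 1

By hypothesis, $F=D^T\mathcal L$ exists near $x$, and

$$
F(x+w)=F(x)+DF(x)\,w+R(w),\qquad \|R(w)\|=o(\|w\|_2).
$$

Lemma 1 applies once $a\epsilon$ is small enough. The linear terms at $w=\xi v$ and $w=-\xi v$ cancel in Eq. (4), so

$$
\left|Q_T\mathcal L-\partial_u^T\mathcal L(x)\right|
=\tfrac12\left|\big(R(\xi v)+R(-\xi v)\big)[u,\dots,u]\right|
\le\sup_{\|w\|_2\le a\epsilon}\|R(w)\|=o(\epsilon).
$$

The supremum depends neither on $u$ nor on the choice of nodes in $(0,a]$. $\square$

### A.3 Proof of Lemma 2

Fix $(x,\theta)\in B$ and a unit vector $z\in\mathbb R^m$, and put $\dot\ell=z^\top\nabla_\theta\ell$. The segment $[x-v,x+v]\times\{\theta\}$ lies in the interior of $C$. For each pair $(f,T)\in\{(\ell,1),(\dot\ell,1),(\dot\ell,2)\}$, both $\partial_u^Tf$ and $\partial_u^{T+1}f$ are derivatives of $\ell$ of order one to four along unit vectors. Thus $\partial_u^Tf$ is bounded by $M$ and is $M$-Lipschitz on the segment, and Lemma 1 gives

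$$
|Q_Tf|\le M,\qquad |Q_Tf-\partial_u^Tf|\le M\epsilon\qquad\text{at }(x,\theta).
$$

The operator $z^\top\nabla_\theta$ commutes with $Q_T$ and with $\partial_u$. Differentiating Eq. (6) therefore yields

$$
z^\top\nabla_\theta\left(\mathcal J_{\text{FD-SSM}}-\mathcal J_{\text{SSM}}\right)
=(Q_2\dot\ell-\partial_u^2\dot\ell)+(Q_1\ell-\partial_u\ell)\,Q_1\dot\ell+\partial_u\ell\,(Q_1\dot\ell-\partial_u\dot\ell).
$$

The right-hand side has absolute value at most $(M+2M^2)\epsilon$. Taking the supremum over $z$ proves Eq. (7).

For the angle, note that $\nabla_\theta\mathcal J_{\text{SSM}}$ depends on $v$ only through $u$. Its norm is continuous and positive on the compact set $C\times\{\|u\|_2=1\}$, so it is at least some $\mu>0$. If two vectors satisfy $\|b'-b\|_2<\|b\|_2$, their angle is at most $\arcsin(\|b'-b\|_2/\|b\|_2)$. Hence, once $(M+2M^2)\epsilon<\mu$, the angle between the two gradients is at most $\arcsin\big((M+2M^2)\epsilon/\mu\big)$. This bound is independent of $(x,\theta,u)$ and tends to zero with $\epsilon$. $\square$
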